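# Safe state merging in probabilistic tree automata: Dietze's inequality as a decision problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Tree automata, Maximum likelihood, Undecidability

**Abstract.** Björklund proved Dietze's conjecture that merging the states of a tree automaton $M$ into a smaller automaton $M^\sim$ cannot raise the maximum likelihood of any corpus accepted by $M$, provided that both automata are bottom-up deterministic. We call a merge with this property *safe*, and ask whether safe merges can be recognised. We prove that they cannot, as soon as either determinism assumption is dropped. Safety is undecidable when $M$ is deterministic and a single pair of states is merged, even under the promise that an unsafe merge gains an exponential factor. It is also undecidable when $M$ is a string automaton and $M^\sim$ has one state. It becomes decidable when $M$ is unambiguous and $M^\sim$ is finitely ambiguous, or when the merge preserves the language.

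## 1. Introduction

A common way of learning a probabilistic grammar is to modify the states of an unweighted automaton, and to judge each candidate by the likelihood that its best weights give to a corpus. Stolcke and Omohundro [13] learned string models by merging states, and Petrov et al. [12] combined merges with splits to learn from treebanks. Dietze and Nederhof [6] studied merging for bottom-up deterministic tree automata, and Dietze [5] conjectured that in this setting a merge never increases the likelihood of a corpus that is already accepted. Björklund [1] proved the conjecture, and left open whether it extends to nondeterministic automata.

Björklund's theorem can be read as a test: by inspecting two unweighted automata, a learner can certify that a merge will not improve the fit, whatever the data. Let us call such a merge *safe*. Determinism is sufficient for safety, so it is natural to ask for a condition that is both necessary and sufficient.

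We show that no such condition can be effective. If either one of the two automata is allowed to be nondeterministic, then an inequality that always held becomes undecidable. This happens already for the smallest possible merge, of one pair of states, and for the largest, of all states. In particular, neither determinism assumption can be removed from the theorem. We complement this with two decidable cases. The first rests on a converse to Björklund's method: for an unambiguous automaton, every safe merge is witnessed by a tree-by-tree comparison of weights of the kind constructed in [1].

For automata with *given* probabilities, threshold and containment problems are known to be undecidable [9], and decidable cases have been found by bounding the ambiguity [4]. Closer to our question are problems in which the probabilities are unspecified. Fijalkow et al. [7] proved undecidability for the value 1 problem of numberless automata, and Paul et al. [11] for the existence of weights that keep every accepted string above a threshold. In contrast, it is decidable whether one labelled Markov decision process can reproduce all trace distributions of another under memoryless strategies [8]. In these problems the weights are chosen before the strings. In ours the corpus comes first and both automata are fitted to it, so weights that encode a hard instance may simply be discarded in training. We overcome this in two ways. The first makes all runs on a tree use the same multiset of transitions, so that no choice of weights can favour one of them. The second uses the bulk of the corpus to force the weights, and a vanishing part of it to test them.

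Section 2 fixes notation, Section 3 proves undecidability, Section 4 treats the decidable cases, and Section 5 concludes.

## 2. Preliminaries

**Trees and automata.** We write $\sigma[t_1,\dots,t_k]$ for a tree over a ranked alphabet, and $|t|$ for the number of nodes of $t$. An *automaton* $M$ has a finite set of states, some of them final, and a set of transitions $q\leftarrow\sigma[q_1,\dots,q_k]$. We call $q$ the *target* of the transition. A *run* labels the nodes of a tree with states in accordance with the transitions, and is *accepting* if the root receives a final state. The set of accepted trees is $\mathit{lang}(M)$. We assume that this set is nonempty and that every state is reached by some tree.

The automaton is *deterministic* if no two transitions have the same right-hand side. It is *unambiguous* if no tree has two accepting runs, and *finitely ambiguous* if the number of accepting runs per tree is bounded. For an equivalence relation $\sim$ on the states, $M^\sim$ is obtained by replacing every state by its class. A class is final if it contains a final state.

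For a tree $t=\sigma[t_1,\dots,t_k]$, the *rigid state* $\langle t\rangle$ has the single transition $\langle t\rangle\leftarrow\sigma[\langle t_1\rangle,\dots,\langle t_k\rangle]$. It is reached by $t$ alone. An automaton that uses $\langle t\rangle$ tacitly contains the rigid states of all subtrees of $t$.

Strings are trees built from unary symbols and one leaf $\bot$. For these we call $q$ *initial* if $q\leftarrow\bot$ is a transition, and write $q\xrightarrow{a}q'$ for $q'\leftarrow a[q]$.

**Weights.** A *weighting* $w$ of $M$ assigns a nonnegative real to every transition and every final state. The weight of an accepting run is the product of its transition weights and its final weight, and $w(t)$ is the sum over the accepting runs on $t$. The *mass* of $w$ is $\sum_t w(t)$.

Let $W(M)$ be the set of weightings in which the final weights sum to at most 1, as do the weights of the transitions with any given target. This set is compact and convex, and $w(t)$ is a polynomial in $w$. By induction on height, every member of $W(M)$ has mass at most 1. The set $\mathit{prob}(M)$ of [1] consists of the members for which all these sums, and the mass, equal 1. The following normalisation is standard; see [3] and [1, Definition 3.4].

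**Lemma 2.1.** *If a weighting $w$ of $M$ has mass $Z$ with $0<Z<\infty$, then some member of $\mathit{prob}(M)$ computes $t\mapsto w(t)/Z$.*

**Proof.** Set to zero all weights that occur in no accepting run of positive weight. If $q$ occurs in such a run, then the total weight $Z_q$ of all runs with $q$ at the root, without final weight, is positive and finite. For these states, multiply each nonzero weight of a transition $q\leftarrow\sigma[q_1,\dots,q_k]$ by $Z_{q_1}\cdots Z_{q_k}/Z_q$, and the final weight by $Z_q/Z$. The required sums become 1, and the factors along an accepting run cancel to $1/Z$. The remaining states may be normalised arbitrarily. □

**Corpora.** A *corpus* $\mathcal C$ is a nonnegative real function on trees with finite nonempty support. We put
$$\mathrm L(\mathcal C\mid w)=\prod_{t\in \mathit{supp}(\mathcal C)} w(t)^{\mathcal C(t)},\qquad \mathrm{ml}(\mathcal C\mid M)=\max_{w\in W(M)}\mathrm L(\mathcal C\mid w).$$
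By Lemma 2.1, this is the value $\mathrm L(\mathcal C\mid[\![\mathit{mle}_{\mathcal C}(M)]\!])$ of [1]. We identify a tree with the corpus that contains it once.

We use two elementary inequalities. Applying $\log z\le z-1$ to $z=\sqrt{y/x}$ gives
$$(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y\qquad(x,y>0).\tag{1}$$
If positive numbers $c_i$ sum to $c$, and nonnegative numbers $x_i$ sum to at most $\xi$, then the inequality of arithmetic and geometric means gives
$$\prod_i x_i^{c_i}\le \xi^{c}\prod_i (c_i/c)^{c_i}.\tag{2}$$

**Coin automata.** A *coin automaton* $P$ has a finite state set $V$, an alphabet $\Gamma$, an initial state $v_0$, accepting states $V_+$, and two maps $\delta_0,\delta_1\colon V\times\Gamma\to V$. For each letter, it tosses a fair coin to choose which map to apply. We write $P(u)$ for the probability of accepting $u$, and call $P$ *low* if $P(u)\le 1/2$ for all $u\in\Gamma^*$. Coin automata are the *simple* probabilistic automata of Gimbert and Oualhadj.

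**Theorem 2.2** ([9]; see also [11, Section 3]). *It is undecidable whether a coin automaton is low.*

## 3. Safe merges

**Definition 3.1.** The merge $(M,\sim)$ is *safe* if
$$\mathrm{ml}(\mathcal C\mid M)\ge \mathrm{ml}(\mathcal C\mid M^\sim)$$
for every corpus $\mathcal C$ with $\mathit{supp}(\mathcal C)\subseteq\mathit{lang}(M)$. ◇

By [1, Theorem 3.1], the merge is safe whenever $M$ and $M^\sim$ are both deterministic. Our main result keeps one of these assumptions at a time.

**Theorem 3.1.** *Safety is undecidable on each of the following classes of merges:*

*(a) $M$ is deterministic, and $\sim$ identifies exactly one pair of distinct states.*

*(b) $M$ is a string automaton, and $M^\sim$ has one state (and is thus deterministic).*

*Part (a) holds even under the promise that if the merge is unsafe, then there is a $\gamma>1$ such that $\mathrm{ml}(t\mid M^\sim)\ge\gamma^{|t|}\,\mathrm{ml}(t\mid M)$ for infinitely many $t\in\mathit{lang}(M)$.*

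To prove part (a), we first compare two automata $R$ and $A$ that are not related by a merge. We say that $R$ *covers* $A$ if the following variant of property (P1) in [1] holds:
$$\forall\theta\in W(A)\ \ \exists w\in W(R)\ \ \forall t\in\mathit{lang}(R):\quad w(t)\ge\theta(t).\tag{P}$$
We say that $A$ *outgrows* $R$ if, for some $\gamma>1$, infinitely many $t\in\mathit{lang}(R)$ satisfy $\mathrm{ml}(t\mid A)\ge\gamma^{|t|}\,\mathrm{ml}(t\mid R)$. A merge is safe if $M$ covers $M^\sim$, and unsafe if $M^\sim$ outgrows $M$.

The automaton $A$ will follow a walk in a graph along the leftmost branch of its input, which we call the *spine*. Whenever it uses one edge on the spine, it is obliged to use all the other edges in side trees. The weight of a run then does not depend on the choices made.

**Example 3.2.** For a graph with one vertex $v$ and two loops, take the transitions
$$E_1\colon v\leftarrow g[v,d,v],\qquad E_2\colon v\leftarrow g[v,v,d],$$
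together with $v\leftarrow\bot$, $v\leftarrow e$, $d\leftarrow\ast$, $d\leftarrow g[y,y,y]$, $y\leftarrow e$ and $y\leftarrow\ast$. Let $v$ be final, and put $T_1=g[e,\ast,e]$ and $T_2=g[e,e,\ast]$.

The tree $g[\bot,T_1,T_2]$ has two accepting runs. One uses $E_1$ at the root, hands $T_1$ to the state $d$, and must use $E_2$ on $T_2$. The other does the opposite. Both use $v\leftarrow e$ and $y\leftarrow e$ twice, and every other transition once. A spine of $m$ such nodes therefore has $2^m$ runs, and every weighting gives them all the same weight. ◇

Now fix a coin automaton $P$. We form a directed multigraph on $V$ with edge labels in $\Lambda=\Gamma\cup\{\natural\}$, where $\natural$ is new. For every $v\in V$, $a\in\Gamma$ and $i\in\{0,1\}$, there are two edges labelled $a$ from $v$ to $\delta_i(v,a)$. For every $v\in V_+$, there are eight edges labelled $\natural$ from $v$ to $v_0$. Such a reset letter was used by Blondel and Tsitsiklis [2] to turn a threshold into a growth rate.

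Let $f(u)$ be the number of walks from $v_0$ to $v_0$ labelled $u$. If $u=u_1\natural\cdots u_j\natural u'$ with $u_1,\dots,u_j,u'\in\Gamma^*$, then
$$f(u)=4^{|u|}\cdot\Pr[u'\text{ leads from }v_0\text{ to }v_0]\cdot\prod_{i=1}^j 2P(u_i).\tag{3}$$
Number the edges $1,\dots,n$, and note that $n\ge4$. Edge $i$ leads from $\mathit{src}(i)$ to $\mathit{dst}(i)$ and has label $\mathit{lab}(i)$. The out-degree and in-degree of $v$ are $\mathit{out}(v)$ and $\mathit{in}(v)$.

**Definition 3.2** (The automata $A$ and $R$). The automaton $A$ has the states $V\cup\{d,y,o,x,\ell\}$, of which only $v_0$ is final, and the rigid states used below. For each edge $i$, it has the transition
$$E_i\colon\quad \mathit{src}(i)\leftarrow g[\mathit{dst}(i),\langle \mathit{lab}(i)\rangle,o,q_{i1},\dots,q_{in}],$$
where $q_{ii}=d$ and $q_{ij}=\mathit{src}(j)$ for $j\neq i$. The following table lists a set $B$ of transitions of $A$, each with a positive integer multiplicity.

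| $\tau\in B$ | $c_\tau$ |
|---|---|
| $E_i$, for $1\le i\le n$ | $1$ |
| $v\leftarrow e$, for $v\in V$ | $(n-2)\,\mathit{out}(v)+\mathit{in}(v)$ |
| $d\leftarrow\ast$ | $n-1$ |
| $d\leftarrow g[y,\ell,y,y,\dots,y]$ | $1$ |
| $y\leftarrow e$ | $n+1$ |
| $y\leftarrow\ast$ | $1$ |
| $o\leftarrow e$ | $n-1$ |
| $o\leftarrow h[x,x,\langle\mathit{pad}\rangle]$ | $1$ |

The other non-rigid transitions of $A$ are $v_0\leftarrow\bot$, $x\leftarrow e$, $x\leftarrow\ast$, and $\ell\leftarrow a$ for $a\in\Lambda$.

To define the tree $\mathit{pad}$, name each $\tau\in B$ by a new leaf symbol $\hat\tau$. Let $\tau_1,\dots,\tau_l$ list each $\tau$ exactly $c_\tau$ times, and put $\mathit{pad}=h'[\hat\tau_1,\dots,\hat\tau_l]$. The names and multiplicities do not depend on $\mathit{pad}$, so this is not circular.

Let $T_j=g[e,\mathit{lab}(j),e,\ e,\dots,\ast,\dots,e]$, where $\ast$ is in the $j$th of the last $n$ positions. The automaton $R$ has the final state $r$ and, besides rigid transitions, the transitions
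$$\begin{aligned}
r&\leftarrow\bot, & r&\leftarrow g[r,\langle a\rangle,o',\langle T_1\rangle,\dots,\langle T_n\rangle]\quad(a\in\Lambda),\\
o'&\leftarrow h[\langle e\rangle,\langle\ast\rangle,o''], & o''&\leftarrow h'[\hat q_1,\dots,\hat q_l],
\end{aligned}$$
where $q_j$ is the target of $\tau_j$. It also has $\hat q\leftarrow\hat\tau$ for every $\tau\in B$ with target $q$. ◇

All right-hand sides in $R$ are distinct, so $R$ is deterministic. We encode strings over $\Lambda$ by
$$t_\epsilon=\bot,\qquad t_{au}=g[t_u,a,h[e,\ast,\mathit{pad}],T_1,\dots,T_n].$$
Then $R$ accepts every $t_u$. Its other trees arise from these by changing leaves in copies of $\mathit{pad}$. The purpose of the padding is to make $R$ pay the same price per spine node as $A$ pays for the transitions in $B$.

**Lemma 3.3.** *Let $u\in\Lambda^*$ have length $m$. Then $A$ has exactly $f(u)$ accepting runs on $t_u$. Each of them uses*

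- *every $\tau\in B$ exactly $mc_\tau$ times,*
- *each of $x\leftarrow e$ and $x\leftarrow\ast$ exactly $m$ times,*
- *$\ell\leftarrow a$ as often as $a$ occurs in $u$, and*
- *$v_0\leftarrow\bot$ once.*

*Moreover, $A$ accepts no tree in $\mathit{lang}(R)$ that is not of the form $t_u$.*

**Proof.** Consider an accepting run on a tree in $\mathit{lang}(R)$, from the root down. A spine node with symbol $g$ and state $v\in V$ must use some $E_i$ with $\mathit{src}(i)=v$. Its second child is then $\mathit{lab}(i)$, and the next spine node has state $\mathit{dst}(i)$. Both the root and the leaf $\bot$ have state $v_0$, so the spine describes a closed walk with the right label. The third child has state $o$, which forces its padding to be $\mathit{pad}$. This proves the last claim.

Conversely, every such walk extends uniquely to the side trees. Consider a spine node that uses $E_i$. The tree $T_i$ has exactly one run to $d$, and $h[e,\ast,\mathit{pad}]$ has exactly one run to $o$. For $j\ne i$, the tree $T_j$ must reach $\mathit{src}(j)$. No state in $V$ is reached by $\ast$, so $E_j$ is the only transition that can be used at the root of $T_j$, and it does give a run.

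This spine node and its side trees thus use every $E_j$ once, and $\ell\leftarrow\mathit{lab}(i)$ once. The counts for the targets $d,y,o,x$ can be read off directly and are as claimed. Writing $[\cdot]$ for the indicator of a condition, the transition $v\leftarrow e$ is used
$$\sum_{j\ne i}\bigl(\mathit{out}(v)+[\mathit{dst}(j)=v]-[\mathit{src}(j)=v]\bigr)=c_{v\leftarrow e}+[\mathit{src}(i)=v]-[\mathit{dst}(i)=v]$$
times. The last two terms cancel when summed along a closed walk. □

**Lemma 3.4.** *If $P$ is low, then $R$ covers $A$. Otherwise, $A$ outgrows $R$.*

**Proof.** In both automata we may give weight 1 to the only final state, and to every transition that is alone with its target. Let $c_q$ be the sum of $c_\tau$ over the $\tau\in B$ with target $q$. For such $\tau$ put $\omega_\tau=c_\tau/c_q$, and let $\kappa=\prod_{\tau\in B}\omega_\tau^{c_\tau}$.

For $\theta\in W(A)$, write $\beta=\theta(v_0\leftarrow\bot)$ and $\lambda(a)=\theta(\ell\leftarrow a)$, and extend $\lambda$ multiplicatively to strings. By Lemma 3.3, for $|u|=m$,
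$$\theta(t_u)=f(u)\,\beta\,\lambda(u)\Bigl(\theta(x\leftarrow e)\,\theta(x\leftarrow\ast)\prod_{\tau\in B}\theta(\tau)^{c_\tau}\Bigr)^m.\tag{4}$$
For $w\in W(R)$, let $\beta'$ and $\lambda'(a)$ be the weights of the transitions with target $r$, and let $\omega'_\tau$ be the weight of the transition that reads $\hat\tau$. Then
$$w(t_u)=\beta'\,\lambda'(u)\Bigl(\prod_{\tau\in B}(\omega'_\tau)^{c_\tau}\Bigr)^m.\tag{5}$$

Suppose that $P$ is low. By (3), $f(u)\le4^m$. The transitions in $B$ with target $v_0$ have total weight at most $1-\beta$, so by (2) the parenthesis in (4) is at most $(1-\beta)\kappa/4$. Hence
$$\theta(t_u)\le\beta\,(1-\beta)^m\lambda(u)\,\kappa^m.$$
The right-hand side is (5) for the admissible choice $\beta'=\beta$, $\lambda'(a)=(1-\beta)\lambda(a)$ and $\omega'=\omega$. Since $\theta$ vanishes on the rest of $\mathit{lang}(R)$, property (P) holds.

Suppose instead that $P(u_1)>1/2$. By (3), there is a $\gamma_0>1$ such that $f(u)=(4\gamma_0)^{|u|}$ for every positive power $u$ of $u_1\natural$. Fix such a $u$, of length $m$, and a probability distribution $\lambda$ on $\Lambda$ that maximises $\lambda(u)$. By (2) and (5),
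$$\mathrm{ml}(t_u\mid R)\le\lambda(u)\kappa^m.$$
In $A$, use this $\lambda$, put $\beta=1/(m+1)$, and give weight $1/2$ to both transitions with target $x$. Give $\tau\in B$ the weight $\omega_\tau$, multiplied by $1-\beta$ if its target is $v_0$. Since $(1-\beta)^m\ge\exp(-1)$, equation (4) yields
$$\mathrm{ml}(t_u\mid A)\ge\frac{\gamma_0^m\exp(-c_{v_0})}{m+1}\,\mathrm{ml}(t_u\mid R).$$
As $|t_u|$ is linear in $m$, the automaton $A$ outgrows $R$. □

We next turn this comparison into a merge. We attach a tag to every node, which makes the union of $R$ and $A$ deterministic. Merging two states will allow $A$ to read the tags of $R$ at no cost, while making them expensive for $R$ itself.

**Lemma 3.5.** *From a deterministic automaton $R$ and an arbitrary automaton $A$, one can construct a deterministic automaton $M$ and a relation $\sim$ that identifies one pair of states, such that:*

*(i) if $R$ covers $A$, then $M$ covers $M^\sim$;*

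*(ii) if $A$ outgrows $R$, then $M^\sim$ outgrows $M$.*

**Proof.** Let $U$ be the disjoint union of $R$ and $A$, and let $k\ge4$ bound both its number of states and its number of transitions. Take a new leaf $\mathbf 0$ and a new unary symbol $S$, and put $\mathbf 1=S[\mathbf 0]$ and $\mathbf 2=S[\mathbf 1]$. To obtain $M$ from $U$, add three nonfinal states with the transitions
$$z_0\leftarrow\mathbf 0,\qquad z_1\leftarrow S[z_0],\qquad z_2\leftarrow S[z_1],$$
and raise the rank of every old symbol by $2k$. Append the arguments $z_1^kz_0^k$ to each transition of $R$, and the arguments $z_2^kz_1^jz_0^{k-j}$ to the $j$th transition of $A$. Here, powers denote repetition. The result is deterministic. Let $\sim$ identify $z_0$ and $z_1$, and call their class $z$.

Every $t\in\mathit{lang}(M)$ consists of a tree $\bar t\in\mathit{lang}(U)$ with a *tag* of $2k$ further children at each node. Either all tags are $\mathbf 1^k\mathbf 0^k$ and $\bar t\in\mathit{lang}(R)$, or all tags begin with $\mathbf 2^k$. We say that $t$ has type $R$ or type $A$, respectively.

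(i) A weighting $\theta\in W(M^\sim)$ consists of a member of $W(U)$ and of weights for
$$z\leftarrow\mathbf 0,\qquad z\leftarrow S[z],\qquad z_2\leftarrow S[z].$$
By increasing the latter, we may assume that they are $1-s$, $s$ and $1$. The trees $\mathbf 0,\mathbf 1,\mathbf 2$ then reach $z$ with weights $1-s$, $s(1-s)$ and $s^2(1-s)$. The trees $\mathbf 1,\mathbf 2$ reach $z_2$ with weights $1-s$ and $s(1-s)$.

A tag of type $R$ read by a transition of $A$ thus contributes $(1-s)^{2k}$. In the other three combinations of tag and transition, the first $k$ entries alone contribute at most
$$(s(1-s))^k\le s^2\,4^{2-k}\le(s/k)^2.$$

Let $\varphi$ be the total final weight of the states of $A$. Let $\theta_A\in W(A)$ be the restriction of $\theta$, with the final weights divided by $\varphi$ if $\varphi>0$. Put $\nu=|\bar t|$. A run on $\bar t$ lies entirely in $R$ or entirely in $A$. Hence $\theta(t)\le(s/k)^{2\nu}$ if $t$ has type $A$, and for type $R$,
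$$\begin{aligned}\theta(t)&\le(1-\varphi)(s/k)^{2\nu}+\varphi\,(1-s)^{2k\nu}\,\theta_A(\bar t)\\&\le\max\bigl\{(s/k)^{2\nu},\ (1-s)^{2\nu}\,\theta_A(\bar t)\bigr\}.\end{aligned}$$

Choose $w_R\in W(R)$ for $\theta_A$ by (P), and extend it by zero to $U$. Give each transition and final state of $U$ the weight $(1-s)w_R+s/k$, and give the three new transitions weight 1. This defines $w\in W(M)$, because the constant weighting $1/k$ lies in the convex set $W(U)$.

The weight of the run on $t$ has $\nu+1\le2\nu$ factors from $U$. Therefore $w(t)\ge(s/k)^{2\nu}$ for both types, and $w(t)\ge(1-s)^{2\nu}w_R(\bar t)$ for type $R$. It follows that $w(t)\ge\theta(t)$.

(ii) Let $t$ have type $R$. Taking $s=0$ shows that $\mathrm{ml}(t\mid M^\sim)\ge\mathrm{ml}(\bar t\mid A)$. The only run of $M$ on $t$ comes from $R$, so $\mathrm{ml}(t\mid M)\le\mathrm{ml}(\bar t\mid R)$. The claim follows since $|t|=(3k+1)|\bar t|$. □

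We turn to part (b), and first adjust the coin automaton. Let $P'$ toss three coins while reading its first three letters. One of the eight outcomes leads to an accepting sink, two lead to the start of the complement of $P$, and five lead to a rejecting sink. Strings shorter than three letters are rejected, and
$$P'(a_1a_2a_3u)=(3-2P(u))/8>0.$$
Consequently,
$$P\text{ is low}\iff P'(u)\ge1/4\text{ whenever }P'(u)>0.\tag{6}$$
From here on, $V,v_0,V_+,\delta_0,\delta_1$ refer to $P'$. Note that $v_0\notin V_+$. By storing the last toss in the state, we may assume that $V$ is partitioned into $V_0$ and $V_1$ with $\delta_i(v,a)\in V_i$.

The next automaton can be weighted so as to compute the constant 1 on the strings without $\sharp$, but only by simulating $P'$. Letters that name states are used to probe single transitions, a device also found in [11].

**Definition 3.3** (The automaton $M_P$). Let $\Delta$ be the disjoint union of $\Gamma$, $V$ and $\{0,1,\flat\}$. The string automaton $M_P$ over $\Delta\cup\{\sharp\}$ is the disjoint union of four components. Below, $v\in V$, $a\in\Gamma$ and $i\in\{0,1\}$.

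- $K$ has the states $V\cup\{\iota,\psi,\psi'\}$. The initial state is $\iota$, and the final states are $V_+\cup\{\psi,\psi'\}$. The transitions are
$$\iota\xrightarrow{v}v,\quad \iota\xrightarrow{\sharp}v_0,\quad v\xrightarrow{a}\delta_i(v,a),\quad v\xrightarrow{\flat}\psi,\quad\psi\xrightarrow{\flat}\psi,\quad v\xrightarrow{i}\psi'\ \text{ if } v\in V_i.$$
- $\bar K$ is a copy of $\iota$ and $V$, with only the transitions on letters in $V\cup\Gamma$. The copy of $\iota$ is initial, and the copies of $V\setminus V_+$ are final.
- $H$ has the initial states $h_0,h_2$, the final state $h_3$, and the transitions
$$h_0\xrightarrow{v}h_1,\quad h_1\xrightarrow{a}h_1,\quad h_1\xrightarrow{a}h_2,\quad h_2\xrightarrow{i}h_3.$$
- $D$ is a deterministic automaton for the strings in $\Delta^*$ that none of $K,\bar K,H$ accepts.

The relation $\sim$ identifies all states. The *canonical weighting* $w_0$ gives weight $1/2$ to the $\Gamma$-transitions of $K$ and $\bar K$ and to the initial state $h_0$, and weight 4 to the $\sharp$-transition. All its other weights are 1. ◇

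We claim that $w_0(x)=1$ for every $x\in\Delta^*$. Let $u\in\Gamma^*$. On $vu$, the components $K$ and $\bar K$ contribute complementary probabilities. On $vui$ with $u\ne\epsilon$, the components $K$ and $H$ contribute $1/2$ each. The strings $vu\flat^j$ with $j\ge1$, and $vi$ with $v\in V_i$, receive weight 1 from $K$ alone. The strings $0$ and $1$ receive weight 1 from $H$, and all remaining strings from $D$.

The other accepted strings have the form $\sharp x$ with $x\in\Delta^+$. Their weights are
$$w_0(\sharp u)=4P'(u),\qquad w_0(\sharp u\flat^j)=4,\qquad w_0(\sharp ui)\in\{2,4\}.\tag{7}$$

A member of $W(M_P^\sim)$ with final weight 1 is a family $\pi_\bot,\pi_\sharp,(\pi_a)_{a\in\Delta}$ with sum at most 1. It gives a string $x$ the weight $\pi_\bot\pi(x)$, where $\pi(x)$ is the product of the weights of the letters of $x$.

**Lemma 3.6.** *If $P$ is low, then $(M_P,\sim)$ is safe.*

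**Proof.** By (6) and (7), $1\le w_0(x)\le4$ on $\mathit{lang}(M_P)$. Fix $\pi$, where we may assume that $\pi_\bot>0$, and let $\xi=\sum_{a\in\Delta}\pi_a$. Multiply the initial weights of $w_0$ by $\pi_\bot$, and each transition weight by the weight of its letter. The resulting weighting satisfies
$$w(x)=w_0(x)\,\pi_\bot\pi(x)\ge\pi_\bot\pi(x)$$
on $\mathit{lang}(M_P)$. Since $4\pi_\bot\xi\le1$, its mass is at most
$$\frac{\pi_\bot}{1-\xi}+\frac{4\pi_\bot\pi_\sharp\,\xi}{1-\xi}\le\frac{\pi_\bot+\pi_\sharp}{1-\xi}\le1.$$
By Lemma 2.1, $M_P$ covers $M_P^\sim$. □

For a weighting $w$ of $M_P$, let $b_w(v,x)$ be the total weight of the paths in $K$ that read $x$ from $v$ to a final state, final weights included.

**Lemma 3.7.** *Let $\pi_\bot$ and $(\pi_a)_{a\in\Delta}$ be positive, and suppose that $w(x)=\pi_\bot\pi(x)$ for all $x\in\Delta^*$. Then there is a $\zeta>0$ such that, for all $u\in\Gamma^*$ and $j\ge1$,*
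$$b_w(v_0,u)=\zeta\,P'(u)\,\pi(u),\qquad b_w(v_0,\flat^j)=\zeta\,\pi_\flat^{\,j}.$$

**Proof.** Dividing the initial weights by $\pi_\bot$, and the weights of the $a$-transitions by $\pi_a$, reduces the claim to the case where all these numbers are 1. So assume that $w=1$ on $\Delta^*$.

Let $\alpha_v$ be the initial weight of $\iota$ times the weight of $\iota\xrightarrow{v}v$. The strings $v\flat^j$, the strings $v$ with $v\in V_+$, and the strings $vi$ with $v\in V_i$ are accepted by $K$ alone. Hence $\alpha_v>0$, and in the respective cases $b_w(v,\flat^j)$, $b_w(v,\epsilon)$ and $b_w(v,i)$ equal $1/\alpha_v$.

Fix $v\in V$ and $a\in\Gamma$. Put $q_i=\delta_i(v,a)$ and
$$\rho_i=\alpha_v\,w(v\xrightarrow{a}q_i)/\alpha_{q_i}.$$
The string $va\flat$ is accepted by $K$ alone, so $\rho_0+\rho_1=1$. The strings $0$ and $1$ are accepted only from $h_2$, so the two transitions into $h_3$ have equal weight. Thus $H$ contributes equally to $va0$ and $va1$. The only other contributions to these strings are $\rho_0$ and $\rho_1$, from $K$. It follows that $\rho_0=\rho_1=1/2$.

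The factors $\alpha_v$ now cancel along every path, which gives $b_w(v_0,u)=P'(u)/\alpha_{v_0}$. Take $\zeta=1/\alpha_{v_0}$. □

**Lemma 3.8.** *If $(M_P,\sim)$ is safe, then $P$ is low.*

**Proof.** Let $P'(u)>0$, so that $\sharp u\in\mathit{lang}(M_P)$. Fix positive numbers $\pi_\bot$ and $(\pi_a)_{a\in\Delta}$ with sum 1. Then $p(x)=\pi_\bot\pi(x)$ is a probability distribution on $\Delta^*$.

For $0<\eta<1$, let $p_\eta\in W(M_P^\sim)$ keep the weights $\pi_a$, but give $(1-\eta)\pi_\bot$ to $\bot$ and $\eta\pi_\bot$ to $\sharp$. Thus
$$p_\eta=(1-\eta)p\ \text{ on }\Delta^*,\qquad p_\eta(\sharp u)=\eta(1-\eta)\pi_\bot^2\pi(u).$$
Choose a finite set $X_\eta\subseteq\Delta^*$ with $p(X_\eta)\ge1-\eta^2$. Let $\mathcal C_\eta$ be the corpus that agrees with $p_\eta$ on $X_\eta$, has value $\eta$ on $\sharp u$, and is zero elsewhere. Its values sum to at least $1-\eta^2$.

By safety, some $w_\eta\in W(M_P)$ satisfies $\mathrm L(\mathcal C_\eta\mid w_\eta)\ge\mathrm L(\mathcal C_\eta\mid p_\eta)>0$. In other words,
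$$\sum_{x\in X_\eta}p_\eta(x)\log\frac{p_\eta(x)}{w_\eta(x)}\le\eta\log\frac{w_\eta(\sharp u)}{p_\eta(\sharp u)}.$$
Let $\mu$ be the total weight that $w_\eta$ gives to the strings beginning with $\sharp$, and let $y_\eta=w_\eta(\sharp u)/\mu\le1$. Apply (1) to the pairs $(p_\eta(x),w_\eta(x))$ and to the pair $(\eta,\mu)$, and sum. As $w_\eta$ has mass at most 1, we obtain
$$0\le\sum_{x\in X_\eta}\Bigl(\sqrt{p_\eta(x)}-\sqrt{w_\eta(x)}\Bigr)^2\le\eta\log\frac{y_\eta}{(1-\eta)\pi_\bot^2\pi(u)}+\eta^2.$$

This has two consequences. First,
$$y_\eta\ge\exp(-\eta)(1-\eta)\pi_\bot^2\pi(u).$$
Second, the right-hand side tends to zero with $\eta$. Every fixed $x\in\Delta^*$ lies in $X_\eta$ once $\eta^2<p(x)$, so $w_\eta(x)\to p(x)$.

By compactness, $w_\eta$ converges along some sequence $\eta\to0$ to a weighting $w$, and Lemma 3.7 applies to $w$. All runs on strings $\sharp x$ begin with the same transition, so for every $J\ge1$,
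$$y_\eta\sum_{j=1}^J b_{w_\eta}(v_0,\flat^j)\le b_{w_\eta}(v_0,u).$$
Passing to the limit, first in $\eta$ and then in $J$, gives
$$\pi_\bot^2\,\frac{\pi_\flat}{1-\pi_\flat}\le P'(u).$$
Both $\pi_\bot$ and $\pi_\flat$ can be chosen arbitrarily close to $1/2$. Hence $P'(u)\ge1/4$, and $P$ is low by (6). □

The two reductions are now complete.

**Proof of Theorem 3.1.** Let $P$ be a coin automaton. For (a), apply Lemma 3.5 to the automata of Definition 3.2. By Lemma 3.4, the resulting merge is safe if $P$ is low, and $M^\sim$ outgrows $M$ otherwise. For (b), Lemmas 3.6 and 3.8 show that $(M_P,\sim)$ is safe if and only if $P$ is low. Both constructions are effective, so the result follows from Theorem 2.2. □

## 4. Limitations

Both reductions rely on unbounded ambiguity, and on merges that enlarge the language. We now show that neither feature can be avoided altogether. We use Tarski's theorem that the first-order theory of the ordered field of reals is decidable [14].

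**Theorem 4.1.** *Safety is decidable on each of the following classes of merges:*

*(a) $M$ is unambiguous and $M^\sim$ is finitely ambiguous.*

*(b) $\mathit{lang}(M^\sim)=\mathit{lang}(M)$.*

In each case, the quantification over corpora can be eliminated. The first lemma says that Björklund's method is complete for unambiguous automata, however ambiguous the result of the merge may be.

**Lemma 4.2.** *If $M$ is unambiguous, then $(M,\sim)$ is safe if and only if $M$ covers $M^\sim$.*

**Proof.** Only the forward direction needs proof. Fix $\theta\in W(M^\sim)$ and a finite nonempty set $X\subseteq\mathit{lang}(M)$ on which $\theta$ is positive. Let
$$Y=\{y\in\mathbb R^X\mid \text{some } w\in W(M)\text{ has }w(t)\ge\exp(y_t)\text{ for all }t\in X\}.$$
This set is nonempty and downward closed, and it is closed because $W(M)$ is compact. It is also convex. Indeed, each $w(t)$ is a monomial, and $W(M)$ is closed under coordinatewise weighted geometric means.

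Suppose that $(\log\theta(t))_{t\in X}\notin Y$. Strict separation gives a nonzero $\mathcal C\in\mathbb R^X$ with
$$\sum_{t\in X}\mathcal C(t)\log\theta(t)>\sup_{y\in Y}\sum_{t\in X}\mathcal C(t)\,y_t.$$
Since $Y$ is downward closed, $\mathcal C$ is nonnegative, and hence a corpus. Strictly positive weightings are dense in $W(M)$, so the supremum is $\log\mathrm{ml}(\mathcal C\mid M)$. This contradicts safety.

The closed sets $\{w\in W(M)\mid w(t)\ge\theta(t)\}$, for $t\in\mathit{lang}(M)$, therefore have the finite intersection property. By compactness, they have a common element. □

**Lemma 4.3.** *If $\mathit{lang}(M^\sim)=\mathit{lang}(M)$, then $(M,\sim)$ is safe if and only if every $\theta\in W(M^\sim)$ agrees on all trees with some $w\in W(M)$.*

**Proof.** Again, only the forward direction needs proof. The case of mass zero is trivial. Otherwise we may assume that $\theta$ has mass 1, by applying Lemma 2.1 and scaling down the final weights of $w$ afterwards.

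Let $X_1\subseteq X_2\subseteq\cdots$ be finite nonempty sets whose union is $\{t\mid\theta(t)>0\}\subseteq\mathit{lang}(M)$. Apply safety to the restriction of $\theta$ to $X_j$, viewed as a corpus. This gives $w_j\in W(M)$ with $\sum_{t\in X_j}\theta(t)\log(\theta(t)/w_j(t))\le0$. By (1),
$$\sum_{t\in X_j}\Bigl(\sqrt{\theta(t)}-\sqrt{w_j(t)}\Bigr)^2\le1-\sum_{t\in X_j}\theta(t)\longrightarrow0.$$
A limit point $w$ of the $w_j$ thus agrees with $\theta$ wherever $\theta$ is positive. It vanishes elsewhere, since its mass is at most 1. □

**Proof of Theorem 4.1.** (a) By Lemma 4.2, it suffices to express the condition "$w\ge\theta$ on $\mathit{lang}(M)$" by a first-order formula in the weights. We adapt the argument that Daviaud et al. [4] give for fixed weights on strings.

Fix the set $I$ of transitions and final states on which $\theta$ is positive; there are finitely many choices. For $j\ge1$, consider the trees annotated with an accepting run of $M$ and with $j$ pairwise distinct accepting runs of $M^\sim$ that stay within $I$. A product construction shows that they form a regular tree language. By finite ambiguity this language is empty from some $j$ on, and we can find that $j$ by emptiness tests.

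For each smaller $j$, let the vectors $(n_0,\dots,n_j)$ record how often the $j+1$ runs use each transition and each final weight. In multi-index notation, $w\ge\theta$ on $\mathit{lang}(M)$ if and only if
$$\theta^{n_1}+\dots+\theta^{n_j}\le w^{n_0}\tag{8}$$
for all these $j$ and all these vectors.

Parikh's theorem [10] states that the letter-count vectors of a context-free language form an effectively computable finite union of linear sets. A linear set consists of a base vector $b$ plus all nonnegative integer combinations of finitely many periods. The theorem applies here, since a regular tree language written in prefix notation is context-free.

Inequality (8) holds throughout a linear set if and only if it holds at $b$, and $\theta^{p_i}\le w^{p_0}$ for every period $p$ and every $1\le i\le j$. Sufficiency is immediate. For necessity, (8) gives
$$\theta^{b_i}(\theta^{p_i})^l\le w^{b_0}(w^{p_0})^l$$
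for all $l$, and $\theta^{b_i}>0$. This leaves finitely many polynomial inequalities for each $I$, so Tarski's theorem decides (P).

(b) Let $M$ and $M^\sim$ have $n$ states in total. Given $w$ and $\theta$, associate with each tree the vector in $\mathbb R^n$ of the weights with which it reaches these states. By multilinearity, the span of the vectors of the trees of height at most $j$ determines the corresponding span for $j+1$. This increasing chain of subspaces is therefore stationary from $j=n$ on.

Since $w(t)-\theta(t)$ is a linear function of the vector of $t$, the two weightings agree on all trees if they agree on the finitely many trees of height at most $n$. The condition of Lemma 4.3 is thus a first-order sentence over the reals. □

Some cases remain open. The proof of Theorem 3.1(a) makes essential use of side trees, and we do not know whether safety is decidable when $M$ is a deterministic *string* automaton. Nor do our results settle the case where $M$ is deterministic and $M^\sim$ is polynomially ambiguous, or the case where $M$ is finitely ambiguous and $M^\sim$ is deterministic.

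## 5. Conclusion

Dietze's inequality holds for every merge between two deterministic automata [1]. We have shown that if only one of the two is required to be deterministic, no algorithm can tell whether it holds. For a single pair of states in a deterministic automaton, it is even impossible to distinguish a merge that never helps from one that helps by an exponential factor. Safety can nevertheless be decided for merges that preserve the language, where it amounts to an inclusion between families of distributions. It can also be decided for finitely ambiguous merges of unambiguous automata, where it amounts to Björklund's tree-by-tree comparison.
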